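\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\vvv}{{\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\tn}[1]{\vvv #1\vvv}
\newcommand{\clp}{\texttt{Clapping}}
\newcommand{\FC}{\texttt{Clapping}-\textbf{FC}}
\newcommand{\FU}{\texttt{Clapping}-\textbf{FU}}

\title{\clp{} Revisited: A Short Convergence Proof for\\ Compressed Pipeline Parallel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
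\clp{}, introduced by Kong et al., combines error feedback, momentum and sample reuse to compress the messages of pipeline-parallel training. This paper gives a short, self-contained proof of its convergence theorems, for both variants and every pipeline depth. The proof regards the forward and backward messages as a single chain and measures their errors after momentum has averaged them. One scalar recursion then accounts for all compression errors. We recover the $O(T^{-1/2})$ rate of \FU{} with the same dependence on the compressor, and sharpen the rate of \FC{} from $O(T^{-1/3})$ to $O(T^{-2/5})$. Two conventions implicit in the original analysis are made explicit: the first stage is smooth in its weights, and the constant in the $T^{-1/3}$ bound depends on the noise level. Counterexamples show that neither can be dropped.
\end{abstract}

\section{Introduction}
When consecutive layers of a model sit on different machines, each training step sends activations down the pipeline and their gradients back up. Compressing these messages saves bandwidth, but every later computation then starts from a perturbed input. Kong et al.\ \cite{clapping} proposed \clp{} to control this perturbation without storing a buffer for every training example. Their main result is a nonconvex convergence rate for each of its two variants. The purpose of this paper is to prove that result simply.

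\textbf{Problem statement.} There are $E\ge2$ workers, and worker $e$ owns a differentiable map $a_e$ and a block $w_e$ of the weights $\w=(w_1,\dots,w_E)$. Together they solve
\begin{equation}
\min_{\w}\ \ell(\w):=\EE_{x\sim\mathcal D}[L(x;\w)],\qquad L(x;\w):=y_E,\quad y_e=a_e(y_{e-1},w_e),\quad y_0=x .
\end{equation}
Let $\omega_F,\omega_B\in[0,1)$ be the contraction factors of the forward and backward compressors, and put
\[
G_T:=\frac1T\sum_{t=1}^T\EE\|\nabla\ell(\w^{(t)})\|^2,\qquad K:=\frac{1}{(1-\omega_F)^{E-1}(1-\omega_B)^{E-1}} .
\]
With $\sigma^2$ the gradient variance, Theorems 1 and 2 of \cite{clapping} assert that suitable constant parameters give
\begin{equation}\label{eq:source}
G_T=O\Big(\frac{(\sigma K)^{4/3}}{T^{1/3}}+\frac{\delta}{T}\Big)\ \text{ for \FC},\qquad
G_T=O\Big(\frac{\sigma}{\sqrt T}+\frac KT\Big)\ \text{ for \FU}.
\end{equation}
The bound given there for $\delta$ is $K$ plus two further nonnegative terms.

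\textbf{Fundamental challenges.} The $2E-2$ error-feedback loops are coupled, since each one tracks a quantity computed from the outputs of the earlier ones. Moreover, a reused sample has already influenced the weights, so even its uncompressed gradient is biased.

\subsection{Limitations in existing works}
The only earlier proof of \eqref{eq:source} that we know is \cite[Appendix B]{clapping}. It has three limitations.

\textbf{(L1) Many coupled estimates.} It tracks how the perturbed messages change between iterations, separately for the two passes. Closing the resulting system takes ten lemmas and more than ten families of coefficients.

\textbf{(L2) Bias of reused samples.} The proof of \cite[Lemma 3]{clapping} treats the gradient on a reused sample as unbiased at the current weights. The assumptions provide this only at weights independent of the sample.

\textbf{(L3) Errors are squared before they are averaged.} The compression error of \FC{} comes in bursts, one for each new sample. Bounding its mean square forgets that momentum spreads each burst over many iterations.

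\subsection{Contributions}
\textbf{(C1).} We compare every received message directly with its value under exact backpropagation. This gives one recursion, \eqref{eq:chain}, valid for both passes and both variants. Each message contributes a factor $1/(1-\omega)$, and $K$ is the product of these factors. This addresses \textbf{(L1)}.

\textbf{(C2).} We evaluate the noise of each sample at the weights at which it was drawn. Its correlations then decay geometrically, and a short covariance bound replaces \cite[Lemma 3]{clapping}. This addresses \textbf{(L2)}.

\textbf{(C3).} Momentum commutes with the recursion \eqref{eq:chain}, so we may average first and square afterwards. This addresses \textbf{(L3)} and yields the faster rate in Table~\ref{tab:compare}.

\begin{table}[t]
\centering
\caption{Bounds on $G_T$. In the \FC{} column, $\sigma>0$ is treated as a constant.}
\label{tab:compare}
\smallskip
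\begin{tabular}{lccc}
\toprule
\textbf{Analysis} & \FC & \FU & \textbf{Bias of reuse bounded}\\
\midrule
Kong et al.\ \cite{clapping} & $K^{4/3}T^{-1/3}+\delta/T$ & $\sigma/\sqrt T+K/T$ & no\\
This paper & $(K/T)^{2/5}+K/T$ & $\sigma/\sqrt T+K/T$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notations.} The Jacobians of $a_e$ in its first and second arguments are $\nabla_1a_e$ and $\nabla_2a_e$. Vectors carry the Euclidean norm and matrices the operator norm. We write $A\lesssim B$ when $A\le CB$, where $C$ depends only on $E$, on the constants in Assumption~\ref{as:smooth} and, for \FC{}, on the numbers $\varphi$ and $R$ of Section~\ref{sec:assumptions}. All other dependence, in particular on $T$, $\sigma$, $\omega_F$, $\omega_B$ and the tuning parameters, is displayed.

\section{Prior Arts}
\subsection{Error feedback and momentum}
The compression rule of \clp{} is EF21 \cite{ef21}. AQ-SGD \cite{aqsgd} and EF-VFL \cite{efvfl} apply it to activations with one buffer per example. Like \cite{clapping}, we follow the outer scheme of Fatkhullin et al.\ \cite{ef21m}: tracking errors are bounded by step lengths, which the descent inequality of \cite{page} then absorbs. Working with unsquared errors is familiar from normalized momentum methods \cite{cutkosky,sadiev}. Multiplying gains between norms of whole sequences is the small-gain method, used in distributed optimization by Nedi\'c et al.\ \cite{nedic}. The propagation of errors within one iteration, our Lemma~\ref{lem:pass}(a), appears in \cite[Appendix C]{clapping} and \cite[Theorem 1]{perturbed}.

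\subsection{Sample reuse}
Taking several steps on one batch is known as data echoing \cite{choi}, and Agarwal et al.\ \cite{agarwal} analyze it for convex losses. Lazy sampling is also a case of Markovian sampling, where evaluating the noise at an earlier iterate is a standard device; see \cite{even}. Lemma~\ref{lem:sample} uses that device with the latest refresh as the earlier time. We borrow ideas from these works but invoke none of their results.

\section{\clp{} Algorithm}
We restate the method of \cite{clapping}. Its parameters are a step size $\gamma>0$, a momentum coefficient $m\in(0,1)$ and a refresh probability $p\in(0,1]$. The initial weights $\w^{(1)}$ are fixed.

\textbf{Lazy sampling.} Iteration $t$ tosses a coin $b^{(t)}\in\{0,1\}$ with mean $p_t$. If $b^{(t)}=1$, a \emph{refresh}, it draws $x^{(t)}\sim\mathcal D$. Otherwise $x^{(t)}=x^{(t-1)}$. Here $p_1=1$ and $p_t=p$ for $t\ge3$. We allow both $p_2=p$ and the choice $p_2=1$ made in \cite{clapping}. Every coin, draw and compressor call uses independent randomness.

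\textbf{Error feedback.} Starting from $\tilde y_0=x^{(t)}$ and $\tilde v_E=1$, the workers compute
\[
y_e=a_e(\tilde y_{e-1},w_e)\quad(e=1,\dots,E-1),\qquad
v_{e-1}=\nabla_1a_e(\tilde y_{e-1},w_e)\tran\tilde v_e\quad(e=E,\dots,2).
\]
A tilde marks the receiver's copy of a message. For each message $z$, this copy starts at $\tilde z^{(0)}=0$ and follows
\begin{equation}\label{eq:ef}
\tilde z^{(t)}=\tilde z^{(t-1)}+\mathcal C\big(z^{(t)}-\tilde z^{(t-1)}\big).
\end{equation}
\FC{} always uses \eqref{eq:ef}. \FU{} uses it except at refreshes, where it sets $\tilde z^{(t)}=z^{(t)}$. To treat them together, let $\chi=1$ for \FC{} and $\chi=0$ for \FU{}.

\textbf{Momentum.} The computed gradient $\tilde g$ has blocks $\tilde g_e=\nabla_2a_e(\tilde y_{e-1},w_e)\tran\tilde v_e$. With $\tilde u^{(0)}=0$, the update is
\begin{equation}\label{eq:update}
\tilde u^{(t)}=(1-m)\tilde u^{(t-1)}+m\tilde g^{(t)},\qquad \w^{(t+1)}=\w^{(t)}-\gamma\tilde u^{(t)} .
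\end{equation}

\section{Theoretical Analysis}
\subsection{Assumptions}\label{sec:assumptions}
\begin{assumption}\label{as:smooth}
\textup{(i)} $\nabla\ell$ is $L_{\nabla\ell}$-Lipschitz, and $\Delta:=\ell(\w^{(1)})-\inf\ell$ is finite.
\textup{(ii)} $\|\nabla a_e\|\le C_a$ for all $e$.
\textup{(iii)} $a_e$ is $L_a$-Lipschitz for $e<E$, and $\nabla a_e$ is $L_{\nabla a}$-Lipschitz for $e\ge2$.
\textup{(iv)} $\nabla_2a_1(x,\cdot)$ is $L_{\nabla a}$-Lipschitz for every $x$.
\end{assumption}

Item (iv) is missing from the printed Assumption 1 of \cite{clapping}, although Remark 2 of that paper invokes Lipschitz continuity of $\nabla_2a_e$ starting from $e=1$. Without it, the theorem for \FC{} fails (Proposition~\ref{prop:smooth}).

\begin{assumption}\label{as:noise}
For every fixed $\w$ and $x\sim\mathcal D$, the noise $N(x,\w):=\nabla L(x;\w)-\nabla\ell(\w)$ satisfies $\EE N(x,\w)=0$ and $\EE\|N(x,\w)\|^2\le\sigma^2$.
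\end{assumption}

\begin{assumption}\label{as:comp}
For every input $z$, $\EE\|\mathcal C(z)-z\|^2\le\omega^2\|z\|^2$, where $\omega=\omega_F$ for forward messages and $\omega=\omega_B$ for backward messages.
\end{assumption}

\begin{assumption}[\FC{} only]\label{as:data}
Independent draws $x,x'\sim\mathcal D$ satisfy $\EE\|x-x'\|^2\le\varphi^2$.
\end{assumption}

As in \cite{clapping}, constants for \FC{} may depend on the compression error of the first iteration, $R^2:=\sum_z\EE\|\tilde z^{(1)}-z^{(1)}\|^2$, summed over all messages. Assumptions \ref{as:smooth}, \ref{as:comp} and \ref{as:data} make $R$ finite.

\subsection{\clp{} convergence}
Both theorems come from one bound. All three statements are proved in Appendix~\ref{app:proof}.

\begin{lemma}[Master bound]\label{lem:master}
Let Assumptions \ref{as:smooth}--\ref{as:comp} hold, and also Assumption~\ref{as:data} if $\chi=1$. There is $c>0$ with $1/c\lesssim1$ such that, whenever $\gamma\le c\min\{m,p,1/K\}$,
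\begin{equation}\label{eq:master}
G_T\lesssim\frac1{\gamma T}+\frac{\sigma^2m}{p}+\chi K^2\Big(p^2+mp+\frac mT\Big).
\end{equation}
If $\sigma=0$, the condition $\gamma\le c\min\{m,1/K\}$ suffices.
\end{lemma}

\begin{theorem}[\FC]\label{thm:fc}
Under Assumptions \ref{as:smooth}--\ref{as:data}, for every $T\ge1$ there are $\gamma,m,p$ such that
\begin{equation}\label{eq:fc}
G_T\lesssim(1+\sigma)\Big(\frac KT\Big)^{2/5}+\frac KT .
\end{equation}
In particular, for $\sigma>0$ the first bound in \eqref{eq:source} holds with $\delta=K$:
\begin{equation}\label{eq:fcold}
G_T\lesssim(1+\sigma^{-2})\frac{(\sigma K)^{4/3}}{T^{1/3}}+\frac KT .
\end{equation}
For $\sigma=0$ there are $\gamma,m,p$ with $G_T\lesssim K/T$.
\end{theorem}

\begin{theorem}[\FU]\label{thm:fu}
Under Assumptions \ref{as:smooth}--\ref{as:comp}, for every $T\ge1$ and every $p\in(0,1]$ there are $\gamma,m$ such that
\[
G_T\lesssim\frac{\sigma}{\sqrt{pT}}+\frac{K+1/p}{T}.
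\]
In particular, the second bound in \eqref{eq:source} holds for any fixed $p$.
\end{theorem}

\textbf{Dependence on the noise level.} The factor $1+\sigma^{-2}$ in \eqref{eq:fcold} is also present in the unspecified constant of \cite{clapping}. The last display in the proof of its Theorem 4 contains a term of order $K^2\varphi^2\sqrt m$, which for its choice of $m$ is bounded by $\varphi^2\sigma^{-2}(\sigma K)^{4/3}T^{-1/3}$. Proposition~\ref{prop:sigma} shows that no choice of parameters makes the constant in the first bound of \eqref{eq:source} uniform as $\sigma\to0$.

\textbf{Source of the faster rate.} Each refresh disturbs the buffers of \FC{}. The coin sequence has mean square about $p$, whereas its momentum average has mean square about $p^2+mp$. With $p$ in place of $p^2+mp$, optimizing \eqref{eq:master} would return the rate $T^{-1/3}$.

\section{Conclusions}
The convergence of \clp{} follows from a descent inequality and three short estimates, for momentum lag, sample reuse and compression. Pipeline depth enters through a product of one gain per message. We have not treated the Adam and large-batch extensions in the appendices of \cite{clapping}, and we do not claim that the exponent $2/5$ is optimal.

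\appendix
\section{Proof of the convergence rate}\label{app:proof}
\subsection{Notations and proof roadmap}
Number the $n=2E-2$ messages in the order in which they are sent:
\[
(z_1,\dots,z_n)=(y_1,\dots,y_{E-1},v_{E-1},\dots,v_1).
\]
Let $\omega_i$ be the contraction factor for $z_i$, so that $K=\prod_{i=1}^n(1-\omega_i)^{-1}$. A hat marks the value given by exact backpropagation at $(x^{(t)},\w^{(t)})$. Thus $\hat g^{(t)}=\nabla L(x^{(t)};\w^{(t)})$. Also let $g^{(t)}=\nabla\ell(\w^{(t)})$ and $d^{(t)}=\|\w^{(t)}-\w^{(t-1)}\|$, with $d^{(1)}=0$.

For a random sequence $\alpha=(\alpha^{(1)},\dots,\alpha^{(T)})$, define a norm, the delay and the momentum average by
\[
\tn{\alpha}^2=\frac1T\sum_{t=1}^T\EE\|\alpha^{(t)}\|^2,\qquad
S\alpha=(0,\alpha^{(1)},\dots,\alpha^{(T-1)}),\qquad
M=\sum_{k\ge0}m(1-m)^kS^k .
\]
The weights of $M$ lie in $[0,m]$ and sum to at most $1$, so neither $S$ nor $M$ increases the norm. By \eqref{eq:update}, $\tilde u=M\tilde g$ and $\tn d\le\gamma\tn{\tilde u}$. These norms are finite: by induction, bounded Jacobians and Assumption~\ref{as:comp} give every $\tilde v_e^{(t)}$ a finite second moment.

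We use one fact about recursions. For nonnegative sequences $\alpha,\beta$ and $0\le\rho<1$,
\begin{equation}\label{eq:gain}
\alpha\le\rho S\alpha+\beta\quad\Longrightarrow\quad
\tn\alpha\le\frac{\tn\beta}{1-\rho}\quad\text{and}\quad\tn{M\alpha}\le\frac{\tn{M\beta}}{1-\rho}.
\end{equation}
Indeed, iterating gives $\alpha\le\sum_k\rho^kS^k\beta$, and $M$ preserves order and commutes with $S$.

\textbf{Proof roadmap.} We bound the three terms of
\begin{equation}\label{eq:split}
\tilde u-g=\underbrace{Mg-g}_{\text{momentum lag}}+\underbrace{M(\hat g-g)}_{\text{sampling error}}+\underbrace{M(\tilde g-\hat g)}_{\text{compression error}}
\end{equation}
in terms of $\tn d$, and then absorb $\tn d$ in the descent inequality.

\subsection{A single forward-backward pass}
\begin{lemma}\label{lem:pass}
\textup{(a)} In every iteration, $\|z_i-\hat z_i\|\lesssim\sum_{j=1}^{i-1}\|\tilde z_j-\hat z_j\|$ and $\|\tilde g-\hat g\|\lesssim\sum_{j=1}^{n}\|\tilde z_j-\hat z_j\|$.

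\textup{(b)} Each $\hat z_i$ is Lipschitz in $(x,\w)$, and $\nabla L(x;\w)$ is Lipschitz in $\w$, with constants $\lesssim1$.
\end{lemma}
\begin{proof}
A forward message is a Lipschitz function of the worker's input and weights. A backward message or a gradient block has the form $J\tran v$, where $J$ is a partial Jacobian of some $a_e$. Since $\|\hat v_e\|\le C_a^{E-e}$,
\[
\|J\tran v-\hat J\tran\hat v_e\|\le C_a\|v-\hat v_e\|+C_a^{E-e}\|J-\hat J\| .
\]
For $e\ge2$, $\|J-\hat J\|$ is at most $L_{\nabla a}$ times the distance between the arguments. For (a), apply these bounds to the compressed and the exact pass, noting that $J=\hat J$ when $e=1$. For (b), apply them to two exact passes and induct on $i$. A Jacobian of $a_1$ occurs only in the first gradient block, where $x$ is fixed and Assumption~\ref{as:smooth}(iv) applies.
\end{proof}

\subsection{Evaluated-gradient error}
\begin{lemma}[Momentum lag]\label{lem:lag}
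$\tn{Mg-g}\lesssim\tn d/m+1/\sqrt{mT}$.
\end{lemma}
\begin{proof}
Put $\lambda^{(t)}=(g-Mg)^{(t)}-(1-m)^tg^{(1)}$. Then $\lambda^{(1)}=0$ and $\lambda^{(t)}=(1-m)(\lambda^{(t-1)}+g^{(t)}-g^{(t-1)})$, so \eqref{eq:gain} gives $\tn\lambda\le L_{\nabla\ell}\tn d/m$. The subtracted sequence has squared norm at most $\|g^{(1)}\|^2/(mT)\le2L_{\nabla\ell}\Delta/(mT)$.
\end{proof}

\begin{lemma}[Sampling error]\label{lem:sample}
$\tn{M(\hat g-g)}\lesssim\tn d/p+\sigma\sqrt{m/p}$. If $\sigma=0$, the left side is zero.
\end{lemma}
\begin{proof}
Let $\bar\w^{(t)}=\w^{(\tau)}$, where $\tau\le t$ is the latest refresh, and put $\xi^{(t)}=N(x^{(t)},\bar\w^{(t)})$ and $r^{(t)}=\|\w^{(t)}-\bar\w^{(t)}\|$. By Lemma~\ref{lem:pass}(b), $N(x,\cdot)$ is Lipschitz, so $\tn{M(\hat g-g)}\lesssim\tn{M\xi}+\tn r$.

Condition on iterations $1,\dots,t-1$, which determine $\w^{(t)}$. With probability $1-p_t\le1-p$ we have $\xi^{(t)}=\xi^{(t-1)}$. Otherwise $\xi^{(t)}$ has mean zero and second moment at most $\sigma^2$. By induction, $\EE\|\xi^{(t)}\|^2\le\sigma^2$ and $\EE\langle\xi^{(s)},\xi^{(t)}\rangle\le\sigma^2(1-p)^{|t-s|}$. Expand the square in $\tn{M\xi}^2$, bound one weight by $m$ and sum the other:
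\[
\tn{M\xi}^2\le m\sigma^2\sum_{k\in\mathbb Z}(1-p)^{|k|}\le2m\sigma^2/p .
\]
Next, $r\le(1-b)(Sr+d)$ term by term, and the two factors are independent at each time. Hence $\tn r\le\sqrt{1-p}\,(\tn r+\tn d)$, which gives $\tn r\le2\tn d/p$.

If $\sigma=0$, then for almost every $x$ the continuous map $N(x,\cdot)$ vanishes on a countable dense set, hence everywhere. So $\hat g=g$ almost surely.
\end{proof}

\begin{lemma}[Compression error]\label{lem:comp}
$\tn{M(\tilde g-\hat g)}\lesssim K\tn d+\chi K\big(p+\sqrt{mp}+\sqrt{m/T}\big)$.
\end{lemma}
\begin{proof}
Write $|X|_b=(\EE[\|X\|^2\mid b^{(1)},\dots,b^{(T)}])^{1/2}$ for the $L^2$ norm given all the coins. Set
\[
\varepsilon_0^{(t)}=|d^{(t)}|_b+\chi b^{(t)},\qquad \varepsilon_i^{(t)}=|\tilde z_i^{(t)}-\hat z_i^{(t)}|_b\quad(1\le i\le n).
\]
We claim that, for some $C\lesssim1$,
\begin{equation}\label{eq:chain}
\varepsilon_i\le\omega_iS\varepsilon_i+C(\varepsilon_0+\dots+\varepsilon_{i-1})\qquad(1\le i\le n).
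\end{equation}
At a refresh of \FU{} the left side is zero. At the first iteration of \FC{} it is at most $R+|z_i^{(1)}-\hat z_i^{(1)}|_b$, and $\varepsilon_0^{(1)}=1$, so Lemma~\ref{lem:pass}(a) suffices. At every other iteration, \eqref{eq:ef} and Assumption~\ref{as:comp} give $|\tilde z_i^{(t)}-z_i^{(t)}|_b\le\omega_i|z_i^{(t)}-\tilde z_i^{(t-1)}|_b$, because the compressor's randomness is independent of the coins. By the triangle inequality,
\[
\varepsilon_i^{(t)}\le\omega_i\varepsilon_i^{(t-1)}+|\hat z_i^{(t)}-\hat z_i^{(t-1)}|_b+2|z_i^{(t)}-\hat z_i^{(t)}|_b .
\]
At such an iteration the sample changes only if $\chi b^{(t)}=1$, and then $|x^{(t)}-x^{(t-1)}|_b\le\varphi$. So the middle term is $\lesssim\varepsilon_0^{(t)}$ by Lemma~\ref{lem:pass}(b). Lemma~\ref{lem:pass}(a) bounds the last term, and \eqref{eq:chain} follows.

Let $s_i=\sum_{j=0}^i\tn{M\varepsilon_j}$. Applying \eqref{eq:gain} to \eqref{eq:chain} gives $s_i\le\frac{1+C}{1-\omega_i}s_{i-1}$. Lemma~\ref{lem:pass}(a) and the triangle inequality for $|\cdot|_b$ therefore yield
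\[
\tn{M(\tilde g-\hat g)}\lesssim s_n\le(1+C)^nKs_0\lesssim K\big(\tn d+\chi\tn{Mb}\big).
\]
Finally, the squared weights of $M$ sum to at most $m$. The coins are independent with variance at most $p$, so $\tn{M(b-\EE b)}\le\sqrt{mp}$. Their means equal $p$ except at $t=1$ and possibly $t=2$, so $\tn{M\EE b}\le p+2\sqrt{m/T}$.
\end{proof}

\subsection{Master convergence bound}
\begin{proof}[Proof of Lemma~\ref{lem:master}]
Take $c\le1/(2L_{\nabla\ell})$. Smoothness gives
\[
\ell(\w^{(t+1)})\le\ell(\w^{(t)})-\gamma\langle g^{(t)},\tilde u^{(t)}\rangle+\frac\gamma4\|\tilde u^{(t)}\|^2 .
\]
Substitute $2\langle g,\tilde u\rangle=\|g\|^2+\|\tilde u\|^2-\|\tilde u-g\|^2$, sum over $t$ and take expectations:
\begin{equation}\label{eq:descent}
G_T+\frac12\tn{\tilde u}^2\le\frac{2\Delta}{\gamma T}+\tn{\tilde u-g}^2 .
\end{equation}
By \eqref{eq:split}, Lemmas \ref{lem:lag}--\ref{lem:comp} and $\tn d\le\gamma\tn{\tilde u}$,
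\[
\tn{\tilde u-g}^2\lesssim\gamma^2\Big(\frac1m+\frac1p+K\Big)^2\tn{\tilde u}^2+\frac1{mT}+\frac{\sigma^2m}p+\chi K^2\Big(p^2+mp+\frac mT\Big),
\]
where $1/p$ can be omitted from the first term if $\sigma=0$. That term is at most $9c^2\tn{\tilde u}^2$, so for small $c$ the left side of \eqref{eq:descent} absorbs it. Since $1/m\le c/\gamma$, we obtain \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:fc} and \ref{thm:fu}]
Given $p$, choose $m=\big(K+1/p+\sigma\sqrt{T/p}\big)^{-1}$ and $\gamma=cm$. Then $m\le\min\{p,1/K\}$, and \eqref{eq:master} gives
\[
G_T\lesssim\frac{\sigma}{\sqrt{pT}}+\frac KT+\frac1{pT}+\chi K^2p^2 .
\]
For $\chi=0$ this is Theorem~\ref{thm:fu}. For $\chi=1$, take $p=(K^4T)^{-1/5}$. The four terms become $\sigma(K/T)^{2/5}$, $K/T$, $(K/T)^{4/5}$ and $(K/T)^{2/5}$. The third is at most the sum of the second and fourth, which proves \eqref{eq:fc}. Inequality \eqref{eq:fcold} follows from $K,T\ge1$ and $1+\sigma\le2(1+\sigma^{-2})\sigma^{4/3}$. If $\sigma=0$, take instead $m=1/(2K)$, $p=m/T$ and $\gamma=cm$ in \eqref{eq:master} to get $G_T\lesssim K/T$.
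\end{proof}

\section{Additional discussions}
The proof is complete and uses nothing from this appendix. Here we show that the two conventions in our statement of the \FC{} theorem are necessary.

Both examples have $E=2$, the forward compressor $\mathcal C(y)=y/2$ and an exact backward channel. Thus $K=2$ and $\tilde y^{(t)}=(\tilde y^{(t-1)}+y^{(t)})/2$. Fix a smooth odd function $\kappa$ with $0\le\kappa'\le1$, $\kappa(s)=s$ on $[-2,2]$ and $\kappa=3$ on $[4,\infty)$. By \eqref{eq:update}, a weight whose computed gradient is always bounded by $A$ moves at most $A\gamma mt^2$ in the first $t$ iterations.

\subsection{Smoothness of the first stage}
\begin{proposition}\label{prop:smooth}
For every $T$ there is an instance satisfying all assumptions except \ref{as:smooth}\textup{(iv)}, with $R$ and all constants in the assumptions bounded independently of $T$, on which \FC{} has $G_T\ge1/4$ for all $\gamma,m,p$.
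\end{proposition}
\begin{proof}
Let $x$ be uniform on the signed coordinate vectors of $\mathbb R^{T^2}$. Let $w_1=(\theta,q)\in\mathbb R\times\mathbb R^{T^2}$ start at zero; $w_2$ is unused. Put $s=\langle x,q\rangle$ and $\epsilon=1/(2T^2)$. Take a smooth $h:\mathbb R\to[0,1]$ supported in $[1/2,2]$ with $h(1)=1$, and define
\[
F=\sin\theta+\tfrac\epsilon3\sin(\theta/\epsilon)\,\kappa(4s/\epsilon),\qquad
a_1=(F,\arctan s,x),\qquad
a_2(y',y'',y''')=h(\|y'''\|^2)\kappa(y')+y'' .
\]
On the data points, $a_1$ and $\nabla_2a_1$ are uniformly bounded. These points are at least $\sqrt2$ apart, so disjoint bump functions extend $a_1$ to all $x$ with a uniformly bounded Jacobian. The first two derivatives of $a_2$ are uniformly bounded too. The symmetry $x\mapsto-x$ gives $\ell=\sin\theta$. Hence the stated assumptions hold.

The $\theta$-component of $\tilde g$ is $h(\|\tilde y'''\|^2)\kappa'(\tilde y')\,\partial_\theta F$, which is bounded by $2$. If $\gamma m\le\epsilon$, then $|\theta^{(t)}|\le1$ throughout and $G_T\ge\cos^21>1/4$.

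Suppose $\gamma m>\epsilon$. With probability at least $1/2$, the fresh samples are pairwise orthogonal. On this event we show by induction that $\theta$ stays at $0$, which gives $G_T\ge1/2$. At a refresh, orthogonality gives $\|\tilde y'''\|^2\le1/2$, so the factor $h$ vanishes. While $\theta=0$, the $q$-component of $\tilde g$ is $x/(1+s^2)$. The first step on a sample therefore moves its $s$ from $0$ to $-\gamma m$, and later steps decrease it further. At every reuse, then, $s\le-\epsilon$ and $\partial_\theta F=1-1=0$.
\end{proof}

Our proof uses Assumption~\ref{as:smooth}(iv) only for the term $\tn r$ in Lemma~\ref{lem:sample}, which vanishes when $p=1$. So for \FU{}, the bare existence statement in \eqref{eq:source} holds even without (iv), though with a choice of $p$ that never compresses.

\subsection{Dependence on the noise level}
\begin{proposition}\label{prop:sigma}
There are instances indexed by $\sigma\in(0,1/2]$, satisfying Assumptions \ref{as:smooth}--\ref{as:data} with $R$ and all other constants fixed, for which no constant $C$ makes $\inf_{\gamma,m,p}G_T<C(\sigma^{4/3}T^{-1/3}+1/T)$ hold for \FC{} for all $\sigma$ and $T$.
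\end{proposition}
\begin{proof}
Let $x$ be uniform on $\{\pm1\}$, let $a_1=x$, and let $w_2=\theta$ start at $1$. Define
\[
a_2(y,\theta)=\int_0^\theta\kappa+\kappa(\theta)H(\kappa(y)),\qquad H(y)=\sigma y+1-y^2 .
\]
Then $\nabla\ell=\kappa(\theta)$, the variance is at most $\sigma^2$, and $\tilde g=\kappa(\theta)+\kappa'(\theta)H(\tilde y)$ is bounded by $5$. Since $x^{(t)}\tilde y^{(t)}\in[0,1]$, we have $H(\tilde y^{(t)})\ge\sigma$ when $x^{(t)}=1$. When $x^{(t)}\ne x^{(t-1)}$, we have $|\tilde y^{(t)}|\le1/2$ and so $H(\tilde y^{(t)})\ge1/2$.

Suppose $C$ exists. Fix $V>0$, put $\sigma^2=V/T$ and let $T$ be large. Some parameters then give $\sum_t\EE\kappa(\theta^{(t)})^2\le B:=C(V^{2/3}+1)$. Thus $\theta$ cannot surely stay above $1/2$ for $\lceil4B\rceil+1$ iterations, which forces $\gamma m\ge\eta$ for some $\eta\in(0,1]$ depending only on $B$.

Call $t\in\{2,\dots,T-1\}$ \emph{calm} if $|\theta^{(t-1)}|,|\theta^{(t)}|,|\theta^{(t+1)}|\le\eta/16$. By Markov's inequality, the expected number of other times is $O_B(1)$, and hence so is the expected number of maximal calm intervals. At a calm time, \eqref{eq:update} reads
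\[
\theta^{(t+1)}-\theta^{(t)}-(1-m)(\theta^{(t)}-\theta^{(t-1)})=-\gamma m\big(\theta^{(t)}+H(\tilde y^{(t)})\big).
\]
Over any interval $I$ of calm times the left side telescopes, giving $|\sum_{t\in I}(\theta^{(t)}+H(\tilde y^{(t)}))|\le1/4$. Taking $I=\{t\}$ shows that $x^{(t)}=x^{(t-1)}$ at calm times. So $x$ is constant on each maximal calm interval $I$, and if it equals $1$ there, then $\sigma|I|\le1/4+\sum_{t\in I}|\kappa(\theta^{(t)})|$. Sum over these intervals, take expectations and apply Cauchy--Schwarz:
\[
\sigma T/2\le\sqrt{TB}+O_B(1).
\]
Letting $T\to\infty$ gives $V\le4C(V^{2/3}+1)$, which is false for large $V$.
\end{proof}

\end{document}
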